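# Sharp thresholds for random $GSDD_1^+$ matrices and the limits of their error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $GSDD_1$ and $GSDD_1^+$ criteria recognize an $H$-matrix through a diagonal scaling that is constant on the non-dominant rows. We determine the limit of all such scalings for large dense random matrices. The off-diagonal moduli are i.i.d. and positive, with mean $\mu$, variance $\sigma^2>0$ and a finite exponential moment. The diagonal moduli are $n\mu+t\sigma\sqrt n$, up to bounded i.i.d. noise. In this model $H$-matrices appear at $t=0$, but a scaling of the above kind first exists at
$$t=\sqrt{\log\log n-2\log\log\log n-\log\pi+o(1)},$$
with a Gumbel law at the transition. Both criteria attain this limit. For fixed $t>0$, with high probability, $\log^*n+O(1)$ distinct factors on the non-dominant rows are necessary and sufficient. In a range above the threshold we also find the asymptotic values of the associated bounds for the inverse and for linear complementarity problems. For $t=\sqrt{\gamma\log n}$ with $1<\gamma<3/2$, the $GSDD_1^+$ bounds exceed the older $GSDD_1$ bounds by a factor $n^{(\gamma-1)/2+o(1)}$, each taken with its best parameter.

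*Mathematics subject classification (2020):* 15B48, 15B52, 65F35, 90C33.

*Keywords and phrases:* $H$-matrices, $GSDD_1^+$ matrices, CKV-type matrices, random matrices, infinity norm bound, linear complementarity problems.

## 1. Introduction

Let $N=\{1,\dots,n\}$, and let $M=(m_{ij})\in\mathbb C^{n\times n}$ have nonzero diagonal entries. We write
$$c_i=|m_{ii}|,\qquad r_i^S=\sum_{j\in S\setminus\{i\}}|m_{ij}|\quad(S\subseteq N),\qquad r_i=r_i^N,\qquad \delta_i=c_i-r_i,$$
$$N_1=\{i:\delta_i\le0\},\qquad N_2=\{i:\delta_i>0\},\qquad a_i=r_i^{N_1},\qquad b_i=r_i^{N_2}.$$
The matrix is strictly diagonally dominant (SDD) when $N_1=\emptyset$. Its comparison matrix $\langle M\rangle$ has diagonal entries $c_i$ and off-diagonal entries $-|m_{ij}|$. The all-ones vector is $\mathbf 1$, and $\bar v$ is the mean of the entries of a vector $v$.

We call a positive vector $d$ a *scaling vector* if $\beta(d):=\min_i(\langle M\rangle d)_i>0$. The $H$-matrices are exactly the matrices that have one [1]. By the results of Varah [13] and Varga [14],
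$$\|M^{-1}\|_\infty\le\|\langle M\rangle^{-1}\|_\infty\le V(d):=\frac{\max_i d_i}{\beta(d)},\tag{1}$$
and the second inequality is an equality for $d=\langle M\rangle^{-1}\mathbf 1$. Scaling vectors also give error bounds for linear complementarity problems [6]. For these reasons many subclasses of $H$-matrices with explicit criteria have been studied, among them $SDD_1$ matrices [2, 8, 10], $SDD_k$ matrices [16], CKV-type matrices [4], $GSDD_1$ matrices [5], and the $GSDD_1^+$ matrices of Geng, Sun, Wang and Zhao [7]. We need the following definitions.

**DEFINITION 1.** [10] $M$ is an $SDD_1$ matrix if $c_j>a_j+\sum_{l\in N_2}|m_{jl}|r_l/c_l$ for all $j\in N_1$.

**DEFINITION 2.** [4] $M$ is a CKV-type matrix if every $i\in N$ lies in a set $S\subsetneq N$, with complement $\overline S$, such that $c_i>r_i^S$ and
$$(c_i-r_i^S)(c_j-r_j^{\overline S})>r_i^{\overline S}r_j^S\qquad\text{for all }j\in\overline S.$$

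**DEFINITION 3.** [5, 7] Suppose that $N_1$ and $N_2$ are nonempty, and consider the condition
$$\Big(c_ix_i-\sum_{l\in N_2\setminus\{i\}}|m_{il}|x_l\Big)(c_j-a_j)>a_i\sum_{l\in N_2}|m_{jl}|x_l\qquad(i\in N_2,\ j\in N_1).\tag{2}$$
$M$ is a $GSDD_1$ matrix if (2) holds, with positive first factor, for $x_i=r_i/c_i$. It is a $GSDD_1^+$ matrix if (2) holds for $x_i=u_i$, where
$$u_i=\frac{a_i+kb_i}{c_i},\qquad k=\max_{i\in N_2}\frac{a_i}{a_i+\delta_i}.$$

Thus we count SDD matrices in neither class. For $\varepsilon$ in suitable open intervals, the two classes have the scaling vectors [5], [7, Theorem 3]
$$d_i(\varepsilon)=\begin{cases}r_i/c_i,&i\in N_2,\\ \varepsilon,&i\in N_1,\end{cases}\qquad d^+_i(\varepsilon)=\begin{cases}pu_i+\varepsilon,&i\in N_2,\\ 1,&i\in N_1,\end{cases}\tag{3}$$
where
$$p=\max_{i\in N_2}\frac{a_i}{c_iu_i-\sum_{l\in N_2\setminus\{i\}}|m_{il}|u_l}.$$

**DEFINITION 4.** A scaling vector is *flat* if it is constant on $N_1$. We denote by $\nu(M)$ the least number of distinct values that a scaling vector takes on $N_1$, with $\nu(M)=\infty$ if $M$ is not an $H$-matrix.

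Both vectors in (3) are flat. The step from [5] to [7] refines the factors on $N_2$, and we ask how much any further refinement of this kind can gain.

The examples of [7] suggest a setting for this question. The two matrices on which its bounds are numerically compared with those of [5] are dense, with a nearly constant diagonal close to the mean row sum. For instance, the matrix of [7, Example 11] is $30I$ plus a matrix with all entries in $\{0.75,1.5,\dots,7.5\}$. We study large random matrices of this form:
$$|m_{ij}|=X_{ij}\quad(i\ne j),\qquad |m_{ii}|=n\mu+t\sigma\sqrt n+\xi_i.\tag{4}$$
The $X_{ij}$ are independent copies of a fixed variable $X>0$ with mean $\mu$, variance $\sigma^2>0$, and $\mathbb Ee^{\theta X}<\infty$ for some $\theta>0$. The $\xi_i$ are independent copies of a fixed bounded variable, possibly zero, and are independent of the $X_{ij}$. The signs or phases of the entries are arbitrary.

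As $t$ increases, the following properties appear at these thresholds. Here $\log^{(j)}$ is the $j$-fold iterated natural logarithm.

| Property | Threshold for $t$ |
|---|---|
| $H$-matrix | $0$ |
| $\nu(M)\le q$, for fixed $q\ge1$ | $\sqrt{\log^{(q+1)}n}+O(1)$ |
| flat scaling vector, $GSDD_1$, $GSDD_1^+$ | $\sqrt{\log\log n-2\log\log\log n-\log\pi+o(1)}$ |
| CKV-type | $\sqrt{\log\log n+2-\log\pi+o(1)}$ |
| $SDD_1$ | $\sqrt{(1/2+o(1))\log n}$ |
| SDD | $\sqrt{(2+o(1))\log n}$ |

The first and last lines are included for comparison. The first reflects the known behaviour of the Perron root of a non-central random matrix [12], and the last is standard extreme value theory. The approximation of a Perron vector by the row sums, which underlies Lemma 1 below, is also classical. The closest work on the classes themselves proves inclusions between them or separates them by individual examples [5, 7, 8]. We know of no earlier threshold for the four middle lines, and of no earlier estimate of the loss common to all flat scalings.

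Section 2 proves a deterministic lower bound for flat scalings and shows that it is attained. Section 3 derives the thresholds. Sections 4 and 5 treat the bounds for the inverse and for linear complementarity problems.

## 2. Regular matrices and flat scaling vectors

The arguments of this section use only one property of the model (4): every row spreads its mass evenly when the indices are sorted by dominance.

**DEFINITION 5.** Let $0<w\le\rho/10$. The matrix $M$ is *$(\rho,w)$-regular* if its indices can be ordered so that $w\ge\delta_1\ge\dots\ge\delta_n\ge-w$ and
$$\Big|r_i^{\{1,\dots,l\}}-\frac{\rho l}{n}\Big|\le w\qquad(i,l\in N).\tag{5}$$

In this section $M$ is $(\rho,w)$-regular and ordered in this way, so $N_1$ is a final segment of $N$. All implied constants are absolute, and $C$ denotes one sufficiently large absolute constant. Put
$$\omega=\frac{w^2}{\rho},\qquad \alpha=\frac{|N_1|}{n},\qquad \Delta=\frac1n\sum_{i\in N_2}\delta_i,\qquad F=\Delta+\alpha\delta_n.$$
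Thus $F$ is the mean of the $\delta_i$ after every non-dominant row has been replaced by the worst one. From (5),
$$r_i,\ c_i=\rho+O(w),\qquad a_i=\alpha\rho+O(w),\qquad b_i=(1-\alpha)\rho+O(w).\tag{6}$$

**LEMMA 1.** *Let $v\in\mathbb R^n$ be monotone with $\|v\|_\infty\le2w$. Then for every $i$,*
$$\frac1\rho\sum_{j\ne i}|m_{ij}|v_j=\bar v+O(\omega).\tag{7}$$
*If $d_j=1+v_j/\rho+O(\omega/\rho)$ for all $j$, then*
$$(\langle M\rangle d)_i=\delta_i+v_i-\bar v+O(\omega).\tag{8}$$

*Proof.* Summation by parts and (5) give
$$\Big|\sum_{j\ne i}|m_{ij}|v_j-\rho\bar v\Big|\le w\Big(|v_n|+\sum_{l<n}|v_{l+1}-v_l|\Big)\le6w^2.$$
This is (7). Since $c_iv_i/\rho=v_i+O(\omega)$ and $c_i+r_i=O(\rho)$, (8) follows. □

We have $\delta_l/c_l=\delta_l/\rho+O(\omega/\rho)$. So (7), with $v_l=\max\{\delta_l,0\}$, gives
$$\sum_{l\in N_2\setminus\{i\}}|m_{il}|\frac{\delta_l}{c_l}=\Delta+O(\omega).\tag{9}$$

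A general scaling vector need not be monotone or close to a constant vector, and it may be fitted to the individual entries of $M$. The next lemma shows that this freedom gains at most $O(\omega)$.

**LEMMA 2.** *For every scaling vector $d$ there is a nondecreasing vector $v$, taking no more distinct values on $N_1$ than $d$ does, such that*
$$v_i\ge-\delta_i\quad(i\in N),\qquad \frac1{V(d)}\le-\bar v+O(\omega).$$

*Proof.* Normalize $\min_id_i=1$, so that $1/V(d)\le\beta(d)$. Put
$$g_i=\min_{j\ge i}d_j,\qquad y_i=\min\{\rho(g_i-1),2w\}.$$
Then $y$ is nondecreasing, $y_1=0$, and $d\ge\mathbf 1+y/\rho$. Since $N_1$ is a final segment, $y$ takes no more values on $N_1$ than $d$ does. We claim that
$$\beta(d)\le\delta_i+y_i-\bar y+O(\omega)\qquad(i\in N).\tag{10}$$

*Case 1.* If $y_i<2w$, choose $l\ge i$ with $d_l=g_i=1+y_i/\rho$. By (7),
$$\beta(d)\le c_l\Big(1+\frac{y_i}\rho\Big)-\sum_{j\ne l}|m_{lj}|\Big(1+\frac{y_j}\rho\Big)=\delta_l+y_i-\bar y+O(\omega).$$
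Since $\delta_l\le\delta_i$, this gives (10).

*Case 2.* If $y_i=2w$, then $\delta_i+y_i\ge w\ge\delta_1+y_1$. So (10) follows from Case 1 for the index $1$.

The vector $v=y-\min_i(\delta_i+y_i)\,\mathbf 1$ now has the required properties. □

**THEOREM 1.** *Let $M$ be $(\rho,w)$-regular. Every scaling vector satisfies $1/V(d)\le\bar\delta+C\omega$, and every flat scaling vector satisfies*
$$\frac1{V(d)}\le F+C\omega.$$
*In particular, there is no flat scaling vector if $F\le-C\omega$.*

*Proof.* Take $v$ from Lemma 2. Since $-v_i\le\delta_i$, we have $-\bar v\le\bar\delta$. If $d$ is flat, then $v_i=v_n\ge-\delta_n$ for all $i\in N_1$, and so $-\bar v\le F$. □

To prove a converse, we first rewrite the $GSDD_1^+$ condition. Put $\eta=1-k$ and
$$e_l=k\delta_l-\eta a_l\quad(l\in N_2),\qquad E_i=\sum_{l\in N_2\setminus\{i\}}|m_{il}|\frac{e_l}{c_l}\quad(i\in N).$$
The definition of $k$ gives $e_l\ge0$, and hence $E_i\ge0$. From $c_l=a_l+b_l+\delta_l$ we get
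$$u_l=k-\frac{e_l}{c_l},\qquad \sum_{l\in N_2\setminus\{i\}}|m_{il}|u_l=kb_i-E_i.\tag{11}$$
For $x=u$, the first factor in (2) is therefore $a_i+E_i$, and (2) becomes
$$T_{ij}:=E_i(b_j+\delta_j)+a_i(\eta b_j+\delta_j+E_j)>0\qquad(i\in N_2,\ j\in N_1).\tag{12}$$

**THEOREM 2.** *Let $M$ be $(\rho,w)$-regular.*

*(i) If $\bar\delta>C\omega$, then $d=(r_i/c_i)_{i\in N}$ is a scaling vector with $1/V(d)\ge\bar\delta-C\omega$, and $\|\langle M\rangle^{-1}\|_\infty^{-1}=\bar\delta+O(\omega)$.*

*(ii) If $F>C\omega$ and $N_1\ne\emptyset$, then $M$ is a $GSDD_1$ matrix. For $\varepsilon=r_n/c_n$, the vector $d(\varepsilon)$ is a scaling vector with $1/V(d(\varepsilon))\ge F-C\omega$.*

*(iii) If the assumptions of (ii) hold and no off-diagonal entry is zero, then $M$ is also a $GSDD_1^+$ matrix.*

*Proof.* (i) Apply (8) with $v=-\delta$. This gives $\beta(d)=\bar\delta+O(\omega)$. Since $\max_id_i=1+O(w/\rho)$ and $\bar\delta\le w$, the estimate for $V(d)$ follows. For the last assertion, combine this with (1) and with Theorem 1 applied to $\langle M\rangle^{-1}\mathbf 1$.

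(ii) Apply (8) with $v_i=-\delta_i$ on $N_2$ and $v_i=-\delta_n$ on $N_1$. Here $\bar v=-F$ and $\delta_i+v_i\ge0$, so $\beta(d(\varepsilon))\ge F-O(\omega)$. The estimate for $V$ follows as in (i). With $x_l=r_l/c_l$, the inequality $\langle M\rangle d(\varepsilon)>0$ says that
$$c_ix_i-\sum_{l\in N_2\setminus\{i\}}|m_{il}|x_l>\varepsilon a_i,\qquad \varepsilon(c_j-a_j)>\sum_{l\in N_2}|m_{jl}|x_l$$
for $i\in N_2$ and $j\in N_1$. The product of these two inequalities gives (2).

(iii) Fix $i\in N_2$ and $j\in N_1$, and note that $a_i>0$.

*Case 1.* If $\eta b_j+\delta_j>0$, then also $b_j+\delta_j>0$, and (12) holds.

*Case 2.* Otherwise $\eta b_j\le w$. Also $\eta a_i\le w$, because $e_i\ge0$. By (5), $a_i+b_j\ge\rho-3w$, so $\eta=O(w/\rho)$. Now (6) and (9) show that both $E_i$ and $E_j$ equal
$$\Delta-\eta\alpha(1-\alpha)\rho+O(\omega).$$
In particular they are $O(w)$. Hence
$$\frac{T_{ij}}\rho=(1-\alpha)E_i+\alpha\big(\eta(1-\alpha)\rho+\delta_j+E_j\big)+O(\omega)=\Delta+\alpha\delta_j+O(\omega).$$
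This is at least $F-O(\omega)>0$. □

**REMARK 1.** Let $N_1,N_2\neq\emptyset$, and let $\Sigma$ be the Schur complement obtained by eliminating $N_2$ from $\langle M\rangle$. If $d=\mathbf 1$ on $N_1$ and $y=\langle M\rangle d$, then $\Sigma\mathbf 1=y_{N_1}+Py_{N_2}$ with a nonnegative matrix $P$. Any positive $y_{N_2}$ can be prescribed, and it yields a positive $d$. So a flat scaling vector exists exactly when $\Sigma\mathbf 1>0$. Theorem 1 therefore also limits the test that eliminates the dominant rows exactly and then checks dominance. Hu, Liu and Zeng [8, Theorem 3.2] prove dominance after this elimination for $SDD_1$ matrices.

The CKV-type condition allows every subset $S$, but for regular matrices it too is governed by one number.

**THEOREM 3.** *Let $M$ be $(\rho,w)$-regular, and put*
$$F'=\max_{1\le l<n}\Big\{\frac ln\delta_l+\Big(1-\frac ln\Big)\delta_n\Big\}.$$
*If $F'>C\omega$, then $M$ is CKV-type. If $M$ is CKV-type and $N_1\ne\emptyset$, then $F'>-3\omega$.*

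*Proof.* Suppose that $F'>C\omega$ and that $l$ attains the maximum. Put $v_i=-\delta_l$ on $S=\{1,\dots,l\}$ and $v_i=-\delta_n$ on $\overline S$. By (8), $\mathbf 1+v/\rho$ is a scaling vector that is constant on $S$ and on $\overline S$. Multiplying its row inequalities as in Theorem 2(ii) verifies Definition 2, with the set $S$ for $i\in S$ and the set $\overline S$ for $i\in\overline S$.

Conversely, let $S$ be the set given by Definition 2 for $i=n$, and let $l=\max\overline S$. Put $x=c_n-r_n^S=\delta_n+r_n^{\overline S}>0$. The inequality for $j=l$ reads
$$x\delta_l+\delta_nr_l^S>0.$$
Since $\delta_n\le0$, it forces $\delta_l>0$. Since $\overline S\subseteq\{1,\dots,l\}$, (5) gives $x\le\rho l/n+w$ and $r_l^S\ge\rho(1-l/n)-2w$. Therefore $0<\rho F'+3w^2$. □

**EXAMPLE 1.** Let $|m_{ij}|=1$ for all $i\ne j$. Then $(\langle M\rangle d)_i=(n+\delta_i)d_i-\sum_jd_j$. Normalizing $\sum_jd_j=1$, we see that $M$ has a scaling vector, respectively a flat one, exactly when
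$$\sum_{i\in N}\frac1{n+\delta_i}<1,\qquad\text{respectively}\qquad \sum_{i\in N_2}\frac1{n+\delta_i}+\frac{|N_1|}{n+\delta_n}<1.$$
To first order in $\delta_i/n$, these are the conditions $\bar\delta>0$ and $F>0$.

## 3. Thresholds for random $GSDD_1^+$ matrices

From now on $M$ is given by (4), unless stated otherwise. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\overline\Phi=1-\Phi$. Define $L$ by $n\overline\Phi(L)=1$, so that $L^2\sim2\log n$. Put
$$Z_i=\frac{r_i-\xi_i-n\mu}{\sigma\sqrt n},\qquad Z^*=\max_iZ_i.$$
The $Z_i$ are i.i.d. and do not depend on $t$, and $\delta_i=\sigma\sqrt n\,(t-Z_i)$.

The parameter $t=t_n$ is deterministic, with $|t|\le2L$. We write *w.h.p.* for "with probability tending to one". For random quantities, $o(\cdot)$ and $\sim$ are meant in probability, uniformly in row indices. Constants may now depend on the laws of $X$ and $\xi_1$.

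We use Cramér's theorem [11, Chapter VIII]. It states that a standardized sum of $m$ i.i.d. variables, whose moment generating function is finite near zero, exceeds $z$ with probability $\overline\Phi(z)\big(1+O((1+z^3)/\sqrt m)\big)$, uniformly for $0\le z\le m^{1/6}$. The same holds for the lower tail. Passing from the standardized row sum to $Z_1$ shifts $z$ by $O(n^{-1/2})$. Hence
$$\mathbb P(Z_1\ge z)=\overline\Phi(z)\big(1+O(L^3/\sqrt n)\big)\qquad(|z|\le2L).\tag{13}$$
The same estimate holds with strict inequality, and for $-Z_1$.

**LEMMA 3.** *We have $\mathbb P(L(Z^*-L)\le x)\to\exp(-e^{-x})$ for all real $x$. There is a constant $K$ such that, w.h.p., the following hold for all $|t|\le2L$.*

*(i) $\max_i|Z_i|<2L$, $|Z^*-L|\le1$, and the empirical distribution function of the $Z_i$ is uniformly within $n^{-2/5}$ of $\Phi$.*

*(ii) $M$ is $(n\mu,K\sqrt{n\log n})$-regular, and $\big|a_i-\mu|N_1|\big|\le K\big(\sqrt{|N_1|\log n}+\log n\big)$ for all $i$.*

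*Proof.* By (13), $n\mathbb P(Z_1>L+x/L)\to e^{-x}$ and $n\mathbb P(|Z_1|\ge2L)\to0$. This gives the limit law and the first two claims of (i). By the Dvoretzky–Kiefer–Wolfowitz inequality [9], the empirical and true distribution functions differ by more than $y$ with probability at most $2e^{-2ny^2}$. Together with (13), this completes (i).

For (ii), sort the indices by increasing $Z_j$, breaking ties by the original labels. This order does not depend on $t$. For a fixed original label $i$, the relative order of the other indices is independent of row $i$. By Bernstein's inequality [15, Theorem 2.8.1], the sum of $X_{ij}$ over the first $l$, or the last $l$, of those indices is
$$\mu l+O\big(\sqrt{l\log n}+\log n\big),$$
except with probability $O(n^{-3})$. Take a union bound over $i$ and $l$. Omitting $i$ from a segment changes its length by at most one, and $|\delta_i|\le4L\sigma\sqrt n$ by (i). This proves (ii). □

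By (i), the restriction $|t|\le2L$ loses nothing: outside this range, w.h.p. either all rows or no rows are dominant.

We take $K$ so large that $w=K\sqrt{n\log n}\ge4L\sigma\sqrt n$. We work on the event of Lemma 3, with the indices sorted. Then $\rho=n\mu$ and $\omega=O(\log n)$, which is negligible against $\sqrt n$. If a function $f$ has supremum norm and total variation $O(L)$ on $[-2L,2L]$, integration by parts gives
$$\frac1n\sum_if(Z_i)=\int_{-2L}^{2L}f(z)\varphi(z)\,dz+O(n^{-1/3}).\tag{14}$$
In particular, with $x_+=\max\{x,0\}$,
$$\frac{\bar\delta}{\sigma\sqrt n}=t+O(n^{-1/3}),\qquad \frac{\Delta}{\sigma\sqrt n}=t_++O(1).\tag{15}$$

**THEOREM 4.** *Let $M$ be given by (4), and let $\tau=\tau_n$ be the unique solution of $\tau=\int_\tau^\infty(L-z)_+\varphi(z)\,dz$.*

*(i) $\tau^2=\log\log n-2\log\log\log n-\log\pi+o(1)$.*

*(ii) If $\tau L^2(t-\tau)\to x\in[-\infty,\infty]$, then*
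$$\mathbb P(M\text{ has a flat scaling vector})\to\exp(-e^{-x}).$$

*(iii) For every sequence $t$, w.h.p. the following are all true or all false: $\nu(M)=1$; $M$ is a $GSDD_1$ matrix; $M$ is a $GSDD_1^+$ matrix.*

*Proof.* Put
$$f(t,y)=t-\int_t^\infty(y-z)_+\varphi(z)\,dz.$$
Then $\partial_tf=1+(y-t)_+\varphi(t)\ge1$, so $f(\cdot,L)$ has exactly one zero $\tau$. For fixed $t$ we have $f(t,L)\to-\infty$, whereas $f(\sqrt{2\log L},L)>0$ for large $n$. Thus $\tau\to\infty$ and $\tau=o(L)$. The defining equation and the relation $\overline\Phi(\tau)\sim\varphi(\tau)/\tau$ give
$$L\overline\Phi(\tau)\sim\tau,\qquad L\varphi(\tau)\sim\tau^2.\tag{16}$$
Taking logarithms, $\tau^2=\log L^2-\log2\pi-2\log\tau^2+o(1)$, which proves (i).

By the definition of $F$ and (14),
$$\frac F{\sigma\sqrt n}=t-\bar Z-\frac1n\sum_{Z_i\ge t}(Z^*-Z_i)=f(t,Z^*)+O(n^{-1/3}).\tag{17}$$
The middle expression shows that $F$ increases with $t$.

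First let $x$ be finite. For $|t-\tau|\le1/L$ and $|y-L|\le1$, (16) gives uniformly
$$\partial_tf\sim\tau^2,\qquad \partial_yf=\overline\Phi(y)-\overline\Phi(t)\sim-\tau/L.$$
Since $L(Z^*-L)$ is bounded in probability, the mean value theorem and (17) yield
$$\frac F{\sigma\sqrt n}=\frac\tau{L^2}\big(x-L(Z^*-L)+o(1)\big).$$
We have $\omega/\sqrt n=o(\tau/L^2)$, and the limit law in Lemma 3 is continuous. Hence
$$\mathbb P(F>C\omega)\to\exp(-e^{-x}),\qquad \mathbb P(F<-C\omega)\to1-\exp(-e^{-x}).$$
By monotonicity in $t$, these limits also hold for $x=\pm\infty$. Theorems 1 and 2 now give (ii), since an SDD matrix has the flat scaling vector $\mathbf 1$.

Every subsequence of $\tau L^2(t-\tau)$ has a further subsequence that converges in $[-\infty,\infty]$. So $\mathbb P(|F|\le C\omega)\to0$ for every sequence $t$. If $F<-C\omega$ or $N_1=\emptyset$, all three statements in (iii) are false. If $F>C\omega$ and $N_1\ne\emptyset$, all three are true by Theorem 2. □

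By part (iii), no choice of the factors on $N_2$, however expensive, raises the probability of recognizing a non-SDD matrix by more than $o(1)$. We next locate the other classes.

**THEOREM 5.** *Let $M$ be given by (4), fix $\epsilon>0$, and put $\kappa=\sqrt{\log\log n+2-\log\pi}$. Each property below holds w.h.p. if $t\ge t^+$ and fails w.h.p. if $t\le t^-$:*

*(i) $M$ is an $H$-matrix, with $t^\pm=\pm\epsilon$;*

*(ii) $M$ is SDD, with $t^\pm=L\pm\epsilon$;*

*(iii) $M$ is an $SDD_1$ matrix, with $t^\pm=(\frac12\pm\epsilon)L$;*

*(iv) $M$ is CKV-type, with $t^\pm=\kappa\pm\epsilon/\kappa$.*

*Proof.* Part (i) follows from Theorems 1 and 2 and (15). Part (ii) holds because $M$ is SDD exactly when $t>Z^*$. If $N_1\ne\emptyset$, then (9) and (15) show that the least difference between the two sides in Definition 1 is
$$\delta_n+\Delta+O(\omega)=\sigma\sqrt n\,\big(t+t_+-L+O(1)\big).$$
This gives (iii).

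For (iv), Lemma 3 gives $l/n=\Phi(Z_l)+O(n^{-2/5})$. Hence
$$\frac{F'}{\sigma\sqrt n}=t-\min_{l<n}\psi(Z_l)+O(n^{-1/3}),\qquad \psi(z)=z\Phi(z)+Z^*\overline\Phi(z).$$
For $z\le0$ we have $\psi(z)\ge Z^*/2-1$. On $[0,Z^*]$ the function $\psi$ is convex, since $\psi''(z)=(2+z(Z^*-z))\varphi(z)$. Let $\zeta>0$ solve $L\varphi(\zeta)=1$, so that $\zeta^2=\log\log n-\log\pi+o(1)$. Uniformly for $|y|\le1$,
$$\psi(\zeta+y/\zeta)=\zeta+\frac{y+e^{-y}+o(1)}{\zeta}.$$
The function $y+e^{-y}$ has its strict minimum $1$ at $y=0$. So the minimum of $\psi$ on $(-\infty,Z^*]$ is
$$\zeta+\frac{1+o(1)}\zeta=\kappa+o(1/\kappa).$$
The interval $[\zeta,\zeta+\zeta^{-2}]$ has normal measure much larger than $n^{-2/5}$, so it contains some $Z_l$ with $l<n$. Thus $F'=\sigma\sqrt n\,(t-\kappa+o(1/\kappa))$, and Theorem 3 applies. □

The $GSDD_1^+$ and CKV-type classes are separated in both directions by examples in [7]. In the model (4), only one direction survives.

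**COROLLARY 1.** *For every sequence $t$, the probability that $M$ is CKV-type but neither SDD nor $GSDD_1^+$ tends to zero. At $t_0=\sqrt{\log\log n-\log\log\log n}$, w.h.p. $M$ is $GSDD_1^+$ and not CKV-type.*

*Proof.* For $t\le t_0$, w.h.p. $M$ is not CKV-type and not SDD, by Theorem 5. For $t\ge t_0$, w.h.p. it is SDD or $GSDD_1^+$, by Theorem 4. □

To go below $\tau$, a criterion must use several factors on $N_1$. We now determine how many. Put $g(z)=\sqrt{2\log z}$, $\lambda_0=L$ and $\lambda_{j+1}=g(\lambda_j)$, stopping at the first index $J$ with $\lambda_J<20$. Then $\lambda_j^2=\log^{(j)}(L^2)$. Consequently
$$\lambda_q=\sqrt{\log^{(q+1)}n}+o(1)\quad\text{for fixed }q\ge1,\qquad J=\log^*n+O(1),$$
where $\log^*n$ is the least $j$ with $\log^{(j)}n\le1$.

**THEOREM 6.** *Let $M$ be given by (4). W.h.p., for all $1\le q\le J$,*
$$t<\lambda_q-6\ \Longrightarrow\ \nu(M)>q,\qquad\qquad t\ge\lambda_q\ \Longrightarrow\ \nu(M)\le q.$$
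*For each fixed $t>0$ there is a constant $C_t$ such that w.h.p. $|\nu(M)-\log^*n|\le C_t$.*

*Proof.* *Lower bound.* Suppose that $t<\lambda_q-6$ and $\nu(M)\le q$. Take $v$ from Lemma 2 and put $y_i=\min\{t+v_i/(\sigma\sqrt n),Z^*\}$. Then $y_i\ge Z_i$, and $\bar v\le O(\omega)$ gives
$$\frac1n\sum_i(y_i-Z_i)\le t+o(1).\tag{18}$$
In particular $t\ge-1$. Let $z_1<\dots<z_m=Z^*$ be the values of $y$ on $N_1$, where $1\le m\le q$, and put $z_0=t\le z_1$.

If $0\le j<m$ and $z_j<Z_i\le z_j+1$, then $i\in N_1$ and $y_i\ge z_{j+1}$. The proportion of such indices is at least $\varphi(|z_j|+1)-2n^{-2/5}$. Since $z_{j+1}-z_j=O(L)$, (18) gives
$$(z_{j+1}-z_j-1)\,\varphi(|z_j|+1)\le t+1\le z_j+1.$$
As $z_j\ge-1$, we have $|z_j|+1\le z_j+3$, and therefore
$$z_{j+1}\le(1+\sqrt{2\pi})(z_j+1)e^{(z_j+3)^2/2}\le e^{(z_j+5)^2/2}.$$
Thus $z_j\ge g(z_{j+1})-5$ whenever $z_{j+1}\ge1$. Now $z_m\ge\lambda_0-1$, and $g(\lambda-6)\ge g(\lambda)-1$ for $\lambda\ge20$. By induction, $z_{m-j}\ge\lambda_j-6$ for $0\le j\le m$. So $t\ge\lambda_m-6\ge\lambda_q-6$, a contradiction.

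*Upper bound.* Let $t\ge\lambda_q$. Put $y_i=Z_i$ on $N_2$. On $N_1$, obtain $y_i$ by rounding $Z_i$ up to the nearest of the $q$ numbers $\lambda_{q-1},\dots,\lambda_1,\lambda_0+1$. For $1\le j\le J$,
$$\lambda_j\ge g(20)>2,\qquad \lambda_{j-1}=e^{\lambda_j^2/2}\ge2\lambda_j,\qquad \overline\Phi(\lambda_j)\le\frac1{\sqrt{2\pi}\,\lambda_{j-1}\lambda_j}.$$
The rounding map is monotone, so (14) applies and gives
$$\frac1n\sum_i(y_i-Z_i)\le\sum_{j=1}^q(\lambda_{j-1}+1)\overline\Phi(\lambda_j)+o(1)\le\frac2{\lambda_q}+o(1).\tag{19}$$
Apply (8) to $v_i=\sigma\sqrt n\,(y_i-t)$ and $d=\mathbf 1+v/\rho$. This gives
$$\beta(d)\ge\sigma\sqrt n\,\big(t-2/\lambda_q-o(1)\big)>0,$$
so $\nu(M)\le q$.

*Fixed $t>0$.* Choose $q=J-O_t(1)$ such that $\lambda_q>\max\{t+6,8/t\}$ and $\lambda_q=O_t(1)$. The lower bound gives $\nu(M)>q$. For the upper bound, add to the rounding values a grid on $[t,\lambda_q]$ that contains both endpoints and has mesh at most $t/4$. This uses $O_t(1)$ further values, and the left side of (19) is then at most $t/2+o(1)$. So (8) again yields a scaling vector, and $\nu(M)\le q+O_t(1)$. □

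## 4. Infinity norm bounds for the inverse

We first recall the two bounds to be compared. The bound of [5], restated in [7, Theorem 5], is $V(d(\varepsilon))$. The bound of [7, Theorem 6] is $V(d^+(\varepsilon))$. In each case $\varepsilon$ ranges over the positive numbers for which the vector in (3) is a scaling vector.

Let $B$ and $B^+$ be the infima of these two bounds over $\varepsilon$. Let $B^{\rm flat}$ be the infimum of $V(d)$ over all flat scaling vectors.

**THEOREM 7.** *Let $M$ be given by (4). Fix $s_0>0$ and $0<\gamma<3/2$, and suppose that $\tau+s_0/\tau\le t\le\sqrt{\gamma\log n}$. Put*
$$s=\tau(t-\tau),\qquad \chi=\frac{\sigma t}{\mu\sqrt n\,\overline\Phi(t)}.$$
*Then w.h.p. $M$ is both $GSDD_1$ and $GSDD_1^+$, and*
$$\|\langle M\rangle^{-1}\|_\infty\sim\frac1{t\sigma\sqrt n},\qquad B^{\rm flat}\sim B\sim\frac{\|\langle M\rangle^{-1}\|_\infty}{1-e^{-s}},\qquad B^+\sim(1+\chi)B.$$

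*Proof.* Put $a=\mu|N_1|=\alpha\rho$. By (13), $|N_1|$ is binomial with mean asymptotic to $n\overline\Phi(t)\ge n^{1-\gamma/2-o(1)}$. So $n^{1/4}=o(a)$. Lemma 3 and (15) give
$$\alpha\sim\overline\Phi(t)\to0,\qquad a_i\sim a,\qquad b_i\sim\rho,\qquad \bar\delta\sim\Delta\sim t\sigma\sqrt n,\qquad \frac\Delta a\sim\chi.$$
Moreover
$$\frac{\alpha|\delta_n|}\Delta\sim\frac{(L-t)\overline\Phi(t)}t=e^{-s}+o(1).\tag{20}$$
For bounded $s$, the last equality follows from (16) and $\overline\Phi(\tau+s/\tau)\sim e^{-s}\overline\Phi(\tau)$. It extends to unbounded $s$ because the middle expression decreases in $t$. Hence $F\sim(1-e^{-s})\Delta$ and $\omega=o(F)$. Theorems 1 and 2 now give every assertion except the one about $B^+$.

To evaluate $B^+$, we first find a row that is only slightly dominant. By (13), for large $n$,
$$\mathbb P(t-n^{-1/4}\le Z_1<t)\ge n^{-1/4}\overline\Phi(t).$$
Since $\gamma<3/2$, we have $n^{3/4}\overline\Phi(t)\to\infty$. So w.h.p. some $i_0\in N_2$ satisfies $\delta_{i_0}\le\sigma n^{1/4}$.

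Put $\Gamma=a\Delta/(a+\Delta)$. Then $\Gamma\ge\frac12\min\{a,\Delta\}$, and so $\delta_{i_0}=o(\Gamma)$. The inequality $e_{i_0}\ge0$ gives $\eta a=o(\Gamma)$. In particular $k\to1$. By (9),
$$E_i=k\big(\Delta+O(\omega)\big)+O(\eta a)\sim\Delta.$$
Since $p=\max_{i\in N_2}a_i/(a_i+E_i)$, it follows that
$$p\sim\frac\Gamma\Delta\sim\frac1{1+\chi},\qquad 1-p\sim\frac\Gamma a.\tag{21}$$
We now compute the entries of $\langle M\rangle d^+(\varepsilon)$ from (11).

*Case 1.* For $i\in N_2$, the entry is
$$\big[pE_i-(1-p)a_i\big]+\varepsilon(a_i+\delta_i).$$
The bracket is nonnegative by the definition of $p$. It is $o(\Gamma)$, because both of its terms are asymptotic to $\Gamma$. Using the row $i_0$ for the upper estimate, we obtain, uniformly in $\varepsilon>0$,
$$(1-o(1))\varepsilon a\le\min_{i\in N_2}\big(\langle M\rangle d^+(\varepsilon)\big)_i\le(1+o(1))\varepsilon a+o(\Gamma).\tag{22}$$

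*Case 2.* For $j\in N_1$, the entry is $b_j(\varepsilon_j-\varepsilon)$, where
$$\varepsilon_j=1-p+p\eta+\frac{pE_j+\delta_j}{b_j}.$$
So the admissible interval is $0<\varepsilon<\varepsilon^*:=\min_{j\in N_1}\varepsilon_j$. By (21),
$$a\varepsilon_j=(1+o(1))\Gamma+(1+o(1))\alpha\delta_j.$$
By (20),
$$\frac{\alpha|\delta_n|}\Gamma=\frac{\alpha|\delta_n|}\Delta+\frac{|\delta_n|}\rho=e^{-s}+o(1).$$
Thus $a\varepsilon^*\sim(1-e^{-s})\Gamma$.

By (22), $\beta(d^+(\varepsilon))\le(1+o(1))a\varepsilon^*$ for every admissible $\varepsilon$. The choice $\varepsilon=(1-2\alpha)\varepsilon^*$ attains this asymptotically, since the entries in Case 2 are then at least $(2-o(1))a\varepsilon^*$. Finally, $u_i\le1$ and $\varepsilon^*\le(1+o(1))(1-p)$, so $\max_id_i^+(\varepsilon)\to1$ uniformly over admissible $\varepsilon$. Therefore
$$B^+\sim\frac1{(1-e^{-s})\Gamma}\sim\frac{1+\chi}{(1-e^{-s})\Delta}.\qquad\square$$

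**REMARK 2.** Theorem 7 separates two losses. The factor $1/(1-e^{-s})$ is unavoidable for flat scalings, and the non-flat vector $(r_i/c_i)_{i\in N}$ removes it by Theorem 2(i). The factor $1+\chi$ comes from the particular vector $d^+$. For $t=\sqrt{\gamma\log n}$ with $1<\gamma<3/2$, the bound $B$ is asymptotically exact for $\langle M\rangle$, while
$$\frac{B^+}B\sim\sqrt{2\pi}\,\frac{\sigma\gamma}\mu\,n^{(\gamma-1)/2}\log n.$$
So the advantage of $B^+$ reported in [7, Example 8] does not persist for large matrices in this range.

The second loss arises because the uniform shift $\varepsilon$ gives little margin to a slightly dominant row. The next example shows this without randomness.

**EXAMPLE 2.** Let $n\ge4$, and let $M$ have off-diagonal entries $-1$ and diagonal $(2n-1,\dots,2n-1,n,n-1)$. Then $\delta=(n,\dots,n,1,0)$, $N_1=\{n\}$ and $k=\frac12$. By (12), $M$ is a $GSDD_1^+$ matrix.

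Put $x=(n-1)/(4n-2)<\frac14$. We have $E_i=(n-3)x$ for $i\le n-2$ and $E_{n-1}=(n-2)x$, so $p=1/(1+(n-3)x)$. Entry $n-1$ of $Md^+(\varepsilon)$ equals $px+2\varepsilon$. Hence
$$B^+\ge\inf_{\varepsilon>0}\frac{\max\{1,\varepsilon\}}{\frac14+2\varepsilon}=\frac49.$$
On the other hand, the flat vector $d_i=1/(n+\delta_i)$ satisfies $Md=\big(\frac12-\frac1{n+1}\big)\mathbf 1$. Therefore
$$B^{\rm flat}=\|M^{-1}\|_\infty=\frac{2(n+1)}{n(n-1)}.$$

## 5. Error bounds for the linear complementarity problem

Let $A$ be a real $H$-matrix with positive diagonal, and let $z\in\mathbb R^n$. The linear complementarity problem
$$x\ge0,\qquad Ax+z\ge0,\qquad x^T(Ax+z)=0$$
has a unique solution $x^*$. Chen and Xiang [3] proved that, for all $x\in\mathbb R^n$,
$$\|x-x^*\|_\infty\le\mathcal E(A)\,\|\min\{x,Ax+z\}\|_\infty,\qquad \mathcal E(A)=\max_\Lambda\|(I-\Lambda+\Lambda A)^{-1}\|_\infty,$$
where $\Lambda$ ranges over the diagonal matrices with entries in $[0,1]$. This constant depends on the normalization of the matrix, so we take $A=hM$ with an arbitrary $h>0$. The vectors (3) do not depend on $h$.

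**THEOREM 8.** [6] *Let $M$ be real with positive diagonal, and let $d$ be a scaling vector of $M$. Then*
$$\mathcal E(hM)\le\max\Big\{\frac{V(d)}h,\ \frac{\max_id_i}{\min_id_i}\Big\}.\tag{23}$$

The bound of [5], restated in [7, Theorem 7], is (23) for $d(\varepsilon)$. The bound of [7, Theorem 9] is (23) for $d^+(\varepsilon)$, with $\min_id_i$ replaced by $\min_{i\in N_2}pu_i$. Let $W$ and $W^+$ be their infima over admissible $\varepsilon$. Let $W^{\rm flat}$ be the infimum of the right side of (23) over all flat scaling vectors.

**THEOREM 9.** *Under the assumptions of Theorem 7, let $M$ be real with positive diagonal. Let $h=h_n>0$ and $U=1/(ht\sigma\sqrt n)$. Then*
$$W^{\rm flat}\sim W\sim\max\Big\{1,\frac U{1-e^{-s}}\Big\},\qquad W^+\sim(1+\chi)W.$$
*Moreover $\mathcal E(hM)\le(1+o(1))\max\{1,U\}$. This is an asymptotic equality if all off-diagonal entries are negative, or if $U\le1$.*

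*Proof.* The vectors in Theorem 2(i) and (ii) satisfy $\max_id_i/\min_id_i\to1$. Inserting them in (23) gives the upper estimates for $\mathcal E(hM)$ and $W$. We also have
$$W\ge W^{\rm flat}\ge\max\{1,B^{\rm flat}/h\},$$
so Theorem 7 gives the first formula. The choices $\Lambda=0$ and $\Lambda=I$ show that $\mathcal E(hM)\ge\max\{1,\|M^{-1}\|_\infty/h\}$, which proves the two cases of equality.

For $W^+$, recall from the proof of Theorem 7 that $k\to1$, and that $\max_id_i^+(\varepsilon)\to1$ uniformly over admissible $\varepsilon$. Since $0\le e_i\le w$, (11) gives $u_i\to1$ uniformly. By (21), the second term of the bound is therefore asymptotic to $1/p\sim1+\chi$, uniformly in $\varepsilon$. The infimum of the first term is
$$\frac{B^+}h\sim\frac{(1+\chi)U}{1-e^{-s}}.$$
This proves the formula for $W^+$. □

**EXAMPLE 3.** Let $X$ be uniform on $\{0.75,1.5,\dots,7.5\}$, the set of off-diagonal values in [7, Example 11]. Take a positive diagonal, arbitrary off-diagonal signs, $h=1$ and $t=\sqrt{1.4\log n}$. Then $\mathcal E(M)\to1$ and $W\to1$ in probability, whereas $W^+=n^{1/5+o(1)}$.

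## Conclusions

For the dense random matrices (4), the $GSDD_1^+$ criterion is asymptotically the best possible among scalings that are constant on the non-dominant rows, and so is the older $GSDD_1$ criterion. All such scalings miss an interval of $H$-matrices whose length, in terms of the diagonal, is asymptotic to $\sigma\sqrt{n\log\log n}$. Each further scaling factor on $N_1$ adds one logarithm under the root, and $\log^*n+O(1)$ factors are needed to reach a fixed $t>0$.

In the range of Theorem 7, the $GSDD_1$ bounds are asymptotically optimal among bounds of the forms (1) and (23) with flat vectors. The $GSDD_1^+$ bounds can be worse by a power of $n$. The probabilistic results are asymptotic, so they do not conflict with comparisons on particular small matrices, and they do not cover sparse matrices such as the tridiagonal examples of [7].

## References

[1] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

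[2] X. Chen, Y. Li, L. Liu and Y. Wang, *Infinity norm upper bounds for the inverse of $SDD_1$ matrices*, AIMS Math. **7** (2022), 8847–8860.

[3] X. Chen and S. Xiang, *Computation of error bounds for P-matrix linear complementarity problems*, Math. Program. **106** (2006), 513–525.

[4] D. L. Cvetković, L. Cvetković and C. Q. Li, *CKV-type matrices with applications*, Linear Algebra Appl. **608** (2021), 158–184.

[5] P. F. Dai, J. Li and S. Zhao, *Infinity norm bounds for the inverse for $GSDD_1$ matrices using scaling matrices*, Comput. Appl. Math. **42** (2023).

[6] M. García-Esnaola and J. M. Peña, *A comparison of error bounds for linear complementarity problems of H-matrices*, Linear Algebra Appl. **433** (2010), 956–964.

[7] Y. Geng, D. Sun, F. Wang and Y. Zhao, *$GSDD_1^+$ matrices and error bounds for linear complementarity problems*, J. Math. Inequal. **20** (2026), 61–80.

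[8] Y. Hu, J. Liu and W. Zeng, *The Schur complements for $SDD_1$ matrices and their application to linear complementarity problems*, arXiv:2504.14308 (2025).

[9] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab. **18** (1990), 1269–1283.

[10] J. M. Peña, *Diagonal dominance, Schur complements and some classes of H-matrices and P-matrices*, Adv. Comput. Math. **35** (2011), 357–373.

[11] V. V. Petrov, *Sums of Independent Random Variables*, Springer, Berlin, 1975.

[12] J. W. Silverstein, *The spectral radii and norms of large dimensional non-central random matrices*, Comm. Statist. Stochastic Models **10** (1994), 525–532.

[13] J. M. Varah, *A lower bound for the smallest singular value of a matrix*, Linear Algebra Appl. **11** (1975), 3–5.

[14] R. S. Varga, *On diagonal dominance arguments for bounding $\|A^{-1}\|_\infty$*, Linear Algebra Appl. **14** (1976), 211–217.

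[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[16] X. Wang and F. Wang, *Infinity norm upper bounds for the inverse of $SDD_k$ matrices*, AIMS Math. **8** (2023), 24999–25016.
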